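# How good is the winner of an A/B test on shared inventory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two versions of a website are compared on a common stock that is not replenished. Visitors are independent, and each buys one unit of the first available good on a random preference list whose law depends on the version shown. The experimenter assigns versions but cannot hide goods. We ask what share of the better version's stand-alone sales the selected version can be guaranteed, in all such markets and with probability tending to one as these sales grow. For a test as long as the selling season, the sharp constant is $1/3$ for the usual rule, $3/8$ for the best use of the same data, and $(\sqrt{17}-1)/8$ for the best non-adaptive design, which runs the versions one after the other. Over all experiments, adaptive and of any length, it is $(\sqrt5-1)/2$. We also show that under coin-toss allocation no test that keeps its level in all markets has nontrivial asymptotic worst-case power, however large the ratio of sales. Running each version for one season yields a valid test that detects every ratio above $2$. No design detects a smaller ratio than $2$ at all significance levels.

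## 1. Introduction

An A/B test is run in order to launch its winner. If the two versions of a website sell from the same limited stock, the winner is the version that does better against a competitor, although after the launch it will have the stock to itself.

Bohle, Marynych and Meiners [1] analyzed this situation for one scarce and one abundant good. They found a noncentral limit for the chi-squared statistic, showed that the test can favor the worse version, and proposed constructing tests that keep the significance level. In this paper we ask *how much worse the winner can be, and whether another experiment on the same stock can promise more*. The following example will accompany us.

**Example 1.1** (Ranking experiment, take 1). A season has $10^6$ visitors. There are $1000$ units of good 1 and an unlimited supply of good 2. Under Algorithm 1, a visitor wants good 1 with probability $10\%$ and otherwise wants nothing. Under Algorithm 0, she wants good 1 with probability $0.1\%$ and good 2 with probability $0.17\%$.

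In a season-long test with fair coin tosses, Algorithm 1 makes about $990$ sales and Algorithm 0 about $860$. These counts give $\chi^2\approx9$, a significant win for Algorithm 1. Used alone, Algorithm 1 sells about $1000$ units and Algorithm 0 about $2690$.

The winner here achieves $37\%$ of the loser's sales. We shall see that this is nearly the worst case. If visitors substitute along preference lists, the winner's share is asymptotically at least $1/3$, whatever the number of goods and their stocks. A better decision rule raises the constant, and a better design raises it further, but no experiment gets beyond the reciprocal of the golden ratio. The obstruction is that a visitor's second choice is never observed if it sells out before her first choice does. The same effect limits the testing program proposed in [1] as soon as two goods are scarce.

The closest earlier work on decisions, apart from [1], is by Johari, Li, Murthy and Weintraub [4]. In a model with homogeneous listings, they justify the usual test when the treatment moves booking probabilities in the same direction in every state. Without that assumption, they show numerically that it can perform arbitrarily badly. Bias and variance of the usual estimator are studied in [7] and, for sequential booking with general preferences, in [5]. A bias-reducing estimator for stockouts is proposed in [11]. Splitting the resource between the versions [8] removes the interference, but it is excluded here because it restricts what a visitor may buy.

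We make no assumption on the sign of the effect and we optimize over designs and decision rules. We know of no earlier constant-factor guarantees or matching impossibility results for this problem.

## 2. Model assumptions

### 2.1. A model with several goods and substitution

A *list* is a finite, possibly empty, sequence of distinct goods. We assume the following.

- **(A1)** There are finitely many goods, with stock vector $c$ and no replenishment. A season consists of $n$ visitors.
- **(A2)** Each visitor carries a list and buys one unit of the first good on it that is in stock. If there is none, she buys nothing.
- **(A3)** For $i=0,1$ there is an i.i.d. sequence of lists with law $\mu_i$, and the two sequences are independent. The $k$th visitor shown version $i$ carries the $k$th list of sequence $i$.

An abundant good in (A1) is simply one with a very large stock. Assumption (A2) is the usual model of stockout-based substitution [9]. In (A3), the version may affect both which goods a visitor notices and how she orders them.

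The ranking examples of [1] are special cases. Unlike the general model of [1], ours excludes purchases of several units, and it allows the versions to differ after a sell-out.

We call $(n,c,\mu_0,\mu_1)$ a *market*. Let $W_i(k)$ be the number of sales when the first $k$ lists of sequence $i$ are served alone, starting from full stock. The *stand-alone sales* are
$$V_i=\mathbb E\,W_i(n),\qquad V^*=\max(V_0,V_1).$$

### 2.2. Experiments on shared inventory

A *procedure* knows $n$ and $c$ but not $\mu_0,\mu_1$. Starting from full stock, it shows version $I_k$ to the $k$th visitor and observes which good, if any, she buys. After finitely many visitors it outputs $D\in\{0,1\}$. It may use past observations and independent randomization. It cannot hide or reserve goods, and it does not see the lists.

Among the first $k$ visitors, let $N_k^{(i)}$ be the number shown version $i$ and $L_k^{(i)}$ the number of their purchases. Put $L_k=L_k^{(0)}+L_k^{(1)}$.

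Fix $h\in(0,1]$ and let $m=\lfloor hn\rfloor$, assumed positive. A design with $2m$ visitors is *non-adaptive* if $(I_1,\dots,I_{2m})$ is independent of the lists. This includes all fixed or randomized ramp-up and switchback schedules. Two cases are of special interest.

- In the *coin-tossing design*, the $I_k$ are independent fair coin tosses.
- In the *two-phase design*, the first $m$ visitors see version 0 and the next $m$ see version 1.

For these designs we write $L^{(i)}=L^{(i)}_{2m}$ and $N^{(i)}=N^{(i)}_{2m}$. The test lasts one season if $h=1/2$ and two seasons if $h=1$.

## 3. Choosing and testing the version with higher sales

### 3.1. The guaranteed share

A procedure *guarantees the share* $r$ if
$$\mathbb P(V_D\ge rV^*)\to1$$
along every sequence of markets with $V^*\to\infty$. Goods, stocks and laws may all vary along the sequence. Let $\rho(h)$ be the positive root of
$$\rho^2=h^2(1-\rho).$$

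**Theorem 3.1.** *Suppose that (A1) through (A3) hold. For each class of procedures below, the supremum of the shares guaranteed by its members is as stated.*

| | Class | Supremum | $h=\frac12$ | $h=1$ |
|---|---|---|---|---|
| (a) | coin tossing, choose the larger $L^{(i)}/N^{(i)}$ | $h/(1+h)$ | $1/3$ | $1/2$ |
| (b) | coin tossing, any decision rule | $h-h^2/2$ | $3/8$ | $1/2$ |
| (c) | any non-adaptive design with $2m$ visitors, any rule | $\rho(h)$ | $(\sqrt{17}-1)/8$ | $(\sqrt5-1)/2$ |
| (d) | all procedures, of any length | $(\sqrt5-1)/2$ | | |

*The two-phase design, with $D=1$ if and only if $hL^{(1)}\ge\rho(h)L^{(0)}$, guarantees every share below $\rho(h)$.*

Since $\rho(h)=h\sqrt{1+h^2/4}-h^2/2$, the two-phase design is strictly better than coin tossing for every $h$. Once each version can be run for a season, neither adaptivity nor more traffic improves the constant.

Rules approaching the constant in (b) use the timing of sales. Fix $J\in\mathbb N$ and put $k_j=j\lfloor2m/J\rfloor$ and $z=J/h$. Define
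$$U_i=\min_{1\le j\le J}\Big\{L_{k_j}+(z-j)\big(L^{(i)}_{k_j}-L^{(i)}_{k_{j-1}}\big)\Big\},\qquad r_J=\frac12\Big(1-\frac{(z-J)(z-J+1)}{z(z+1)}\Big).\tag{3.1}$$
Thus $U_i$ credits version $i$ with everything sold so far and extrapolates its recent sales to the end of its own season. The rule chooses an $i$ that maximizes $L^{(i)}_{k_J}-r_JU_{1-i}$. We shall show that it guarantees every share below $r_J$. Notice that $r_1=h/(1+h)$ and that $r_J\to h-h^2/2$ as $J\to\infty$.

### 3.2. Tests that keep the significance level

Now let $D=1$ mean rejection of $H_0:V_1\le V_0$. A test has *level* $\alpha$ if $\mathbb P(D=1)\le\alpha$ in every market satisfying $H_0$. It *detects the factor* $R>1$ if $\mathbb P(D=1)\to1$ along every sequence of markets with $V_1\ge RV_0$ and $V_1\to\infty$.

**Theorem 3.2.** *Suppose that (A1) through (A3) hold, and put $R_h=1+h^{-2}$.*

*(a) Let $R>1$ and $c_n\to\infty$ with $c_n\le n/(4R)$. There are fixed laws on two goods, with stocks $c_n$ and $\lfloor c_n/R\rfloor$, such that $V_1=c_n\ge RV_0$ and every level-$\alpha$ test based on coin tossing rejects with probability at most $\alpha+o(1)$.*

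*(b) In the two-phase design, the test that rejects when*
$$\sqrt{L^{(1)}}-\sqrt{\tfrac nmL^{(0)}}>\frac{1+\sqrt{n/m}}{\sqrt\alpha}\tag{3.2}$$
*has level $\alpha$ for every $n$ and detects every factor $R>R_h$.*

*(c) For each $R<R_h$ there is $\alpha_0>0$ such that no test of level $\alpha<\alpha_0$ based on a non-adaptive design with $2m$ visitors detects $R$. For each $R<2$, the same holds for all procedures.*

The threshold is thus $5$ for non-adaptive tests lasting one season, and $2$ for unrestricted experiments. Part (a) includes stocks of order $\sqrt n$, the main regime of [1].

**Example 3.3** (Ranking experiment, take 2). Keep Algorithm 1, but let there be only $100$ units of good 2. Under Algorithm 0, a fraction $0.2\%$ of the visitors want good 2, and the others want nothing. If those visitors refuse good 1, then $V_0\approx100$. If they accept it as a second choice, then $V_0\approx1100>V_1$.

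Under coin tossing, good 1 lasts for about $20\,000$ visitors and good 2 for about $100\,000$. The second choice therefore never shows, and the two cases yield the same data. In the two-phase design with $h=1/2$, the left side of (3.2) is about $17.5$ in the first case and negative in the second. The critical value at level $5\%$ is $10.8$.

### 3.3. The expected share

The failure probabilities behind Theorem 3.1(d) are bounded away from zero but may be small. A loss also remains on average, and we can determine it when the stock is small compared with the traffic.

**Theorem 3.4.** *Suppose that (A1) through (A3) hold.*

*(a) Consider three goods with equal stocks of at most $n/3$. There are four fixed pairs of laws such that every procedure has $\mathbb EV_D\le\frac9{10}V^*$ for at least one of them.*

*(b) There is a procedure using $2n$ visitors such that $\liminf\mathbb EV_D/V^*\ge\frac9{10}$ whenever the goods and laws are fixed, $V^*>0$, and the total stock is $o(n)$.*

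## 4. Proofs

The positive results rest on a comparison between the experiment and the stand-alone runs. For the negative results we construct preferences that the experiment cannot see, and then optimize the construction for each schedule.

### 4.1. Comparison of runs and the positive results

The first lemma is a standard argument for greedy matching, compare [6]. A related variance bound is [5, Proposition 4.1].

**Lemma 4.1.** *Serve a sequence of lists and, separately, a subsequence of it, from the same initial stock. Every member of the subsequence who buys in the full run also buys in the partial run. The partial run makes at most as many sales as the full run.*

*Proof.* We claim that the stock in the full run is always coordinatewise at most the stock in the partial run. Only a purchase in the partial run could destroy this. If that purchase is of good $j$, then in the full run either $j$ is already sold out, or the same visitor also buys $j$. This proves the claim, and both assertions follow. ∎

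Let $S_k$ be the set of goods in stock after $k$ test visitors. Let $p_i(S)$ be the $\mu_i$-probability that a list meets $S$. Put $\ell_i(k)=\mathbb EL_k^{(i)}$, $\ell=\ell_0+\ell_1$ and $w_i(k)=\mathbb EW_i(k)$. The increments of $w_i$ are expectations of $p_i$ along a decreasing sequence of sets, so $w_i$ is nondecreasing and concave.

**Lemma 4.2.** *We have $\operatorname{Var}W_i(k)\le w_i(k)$. In the coin-tossing and two-phase designs, for $k\le2m$,*
$$\ell_i(k)\le V_i\le\ell(k)+\mathbb E\big[(n-N_k^{(i)})^+p_i(S_k)\big],\qquad\operatorname{Var}L_k^{(i)}\le\ell(k)\le2V^*.\tag{4.1}$$

*Proof.* Lemma 4.1 gives $L_k^{(i)}\le W_i(N_k^{(i)})$. The variable $N_k^{(i)}$ is independent of the lists and has mean at most $n$. Hence $\ell_i(k)\le V_i$ by Jensen's inequality.

Next, append $(n-N_k^{(i)})^+$ visitors of version $i$ after time $k$. By Lemma 4.1, the extended run makes at least $W_i(n)$ sales. An appended visitor can buy only if her list meets $S_k$. This gives the upper bound on $V_i$.

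For the variances we use the Efron–Stein inequality [2, Section 3.1]. If $Z$ is a bounded function of independent variables, and $Z_l$ is a bounded function of all but the $l$th, then $\operatorname{Var}Z\le\sum_l\mathbb E(Z-Z_l)^2$.

Take $Z=L_k^{(i)}$, a function of the independent (version, list) pairs, and obtain $Z_l$ by deleting visitor $l$. If she did not buy, nothing changes. If she did, Lemma 4.1 shows that all other buyers still buy and that at most one new buyer appears. Thus $\sum_l(Z-Z_l)^2\le L_k$. The argument for $W_i(k)$ is the same. ∎

Write $X\lesssim Y$ for $X\le Y+o_{\mathbb P}(V^*)$. By (4.1), $L_k^{(i)}=\ell_i(k)+o_{\mathbb P}(V^*)$ and $L_k^{(i)}\lesssim V_i$. To guarantee every share below some $r\le1$, it suffices to show $rV_{1-D}\lesssim V_D$.

*Proof of the guarantees in Theorem 3.1.* Under coin tossing, $\ell_i(k+1)-\ell_i(k)=\frac12\mathbb Ep_i(S_k)$ is nonincreasing. Therefore
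$$\mathbb Ep_i(S_{k_j})\le\frac2{k_1}\big(\ell_i(k_j)-\ell_i(k_{j-1})\big),\qquad k\,\mathbb Ep_i(S_k)\le2V^*.$$
By the Cauchy–Schwarz inequality, $\mathbb E[|N_k^{(i)}-k/2|\,p_i(S_k)]\le\sqrt{V^*}$. Hence (4.1) yields
$$V_i\le\ell(k_j)+\Big(\frac{2n}{k_1}-j\Big)\big(\ell_i(k_j)-\ell_i(k_{j-1})\big)+\sqrt{V^*}.$$
Since $2n/k_1\to z$, we obtain $V_i\lesssim U_i$.

For $J=1$ this reads $V_i\lesssim L^{(1-i)}+L^{(i)}/h$. As $N^{(0)}/N^{(1)}\to1$ in probability, the rule in (a) satisfies $L^{(1-D)}\lesssim L^{(D)}$. Thus $V_{1-D}\lesssim(1+1/h)V_D$.

For (b), put $\bar U=(U_0+U_1)/2$. Adding the $j$th terms of the two minima in (3.1) and rearranging gives
$$(z-j+2)(\bar U-L_{k_j})\le(z-j)(\bar U-L_{k_{j-1}}).$$
We iterate this, as in the analysis of greedy algorithms [10], and find $L_{k_J}\ge r_J(U_0+U_1)$. The chosen version therefore has $L^{(D)}_{k_J}\ge r_JU_{1-D}$, so $r_JV_{1-D}\lesssim V_D$.

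In the two-phase design we have $L^{(0)}=W_0(m)$ and $\ell_1(2m)\ge m\,\mathbb Ep_1(S_{2m})$. Concavity and (4.1) give
$$V_0\le\tfrac nm\,\ell_0(2m),\qquad V_1\le\ell_0(2m)+\tfrac nm\,\ell_1(2m).\tag{4.2}$$
Let $\rho=\rho(h)$. On $\{D=1\}$ we get $\rho V_0\lesssim\rho L^{(0)}/h\le L^{(1)}\lesssim V_1$. On $\{D=0\}$ we get $\rho V_1\lesssim(\rho+\rho^2/h^2)L^{(0)}=L^{(0)}\lesssim V_0$. This proves the guarantee in (c), and the case $h=1$ gives (d). ∎

*Proof of Theorem 3.2(b).* If $W\ge0$ and $\operatorname{Var}W\le\mathbb EW$, then $\mathbb E(\sqrt W-\sqrt{\mathbb EW})^2\le1$. Under $H_0$ we have $V_1\le\frac nmw_0(m)$, and always $L^{(1)}\le W_1(n)$. So the statistic in (3.2) is at most
$$\big(\sqrt{W_1(n)}-\sqrt{V_1}\big)+\sqrt{n/m}\,\big(\sqrt{w_0(m)}-\sqrt{W_0(m)}\big).$$
This variable has $L^2$-norm at most $1+\sqrt{n/m}$, and Markov's inequality gives the level.

If $V_1\ge RV_0$, then $\ell_0(2m)\le V_1/R$. By (4.2), $\ell_1(2m)\ge\frac mn(1-1/R)V_1$. The statistic divided by $\sqrt{V_1}$ is thus at least
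$$\sqrt{h(1-1/R)}-\sqrt{1/(hR)}-o_{\mathbb P}(1).$$
The constant is positive exactly when $R>R_h$. ∎

### 4.2. Preferences that an experiment cannot see

Let $\mathcal S$ be the set of pairs $s=(s_0,s_1)$ of nonnegative nondecreasing functions on $[0,2h]$ with $s_0(\tau)+s_1(\tau)=\tau$. These are the scaled schedules. Given $K\in\mathbb N$, let $A_n(s)$ be the event that
$$\big|N^{(i)}_{\lfloor n\tau\rfloor\wedge2m}/n-s_i(\tau)\big|\le\frac1{2K}\qquad\text{for all }i,\tau.$$

We call $f_0,f_1:[0,2h]\to[0,1]$ *rates with potentials* $u_0,u_1$ for $s$ if they are nonincreasing and right-continuous, $f_i$ vanishes where $s_i\ge1$, and $x_i(\tau)=\int_0^\tau f_i\,ds_i$ satisfies
$$x_0(\tau)+x_1(\tau)+(1-s_i(\tau))f_i(\tau)\ge u_i\qquad\text{for all }i,\tau.\tag{4.3}$$
The left side is the scaled form of the upper bound in (4.1). The next result says that both bounds on $V_i$ in (4.1) can be approached without changing the data.

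**Proposition 4.3.** *For each $K$ there are finitely many goods, with stocks depending only on $K$ and $n$, that have the following property. Given $s\in\mathcal S$ and rates with potentials $u_0,u_1$, there are laws $\mu_i,\mu_i^+$, not depending on $n$, such that:*

*(i) For large $n$, the stand-alone sales are at most $n(x_i(2h)+3/K)$ under $\mu_i$, and at least $n(u_i-3/K)$ under $\mu_i^+$.*

*(ii) In the markets $M_0=(\mu_0^+,\mu_1)$ and $M_1=(\mu_0,\mu_1^+)$, every procedure with a non-adaptive design satisfies*
$$\mathbb P_{M_0}(D=1)+\mathbb P_{M_1}(D=0)\ge\mathbb P(A_n(s))-o(1).$$

*Proof.* Take goods $(i,j,l)$ with $i\in\{0,1\}$, $1\le j\le K$ and $1\le l\le K+2$, each with stock $\gamma=\lfloor n/K^2\rfloor$. Add one good $*$ with stock $n+1$. A visitor shown version $i$ has type $(i,j)$, with $j$ uniform on $\{1,\dots,K\}$.

Let $e_{ij}$ be the first $\tau$ with $f_i(\tau)\le(j-1)/K$. If there is none, call the type *persistent* and put $e_{ij}=2h$. Then $e_{ij}$ is nonincreasing in $j$, and $s_i(e_{ij})\le1$. Moreover,
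$$Kx_i(\tau)\le\sum_js_i(\tau\wedge e_{ij})=\int_0^\tau\lceil Kf_i\rceil\,ds_i\le Kx_i(\tau)+1.\tag{4.4}$$

Under $\mu_i$, type $(i,j)$ carries its *own list*
$$(i,j,1),\dots,(i,j,l_{ij}),\qquad l_{ij}=\lfloor Ks_i(e_{ij})\rfloor+2.$$
Define the increasing sets
$$G_i(\tau)=\{(i,j,l):\ l\le Ks_i(\tau\wedge e_{ij})-1\}.$$
Under $\mu_i^+$, the own list is followed by $*$ if the type is persistent, and then by the goods of $G_{1-i}(e_{ij})$. The latter are ordered so that each $G_{1-i}(\tau)$ with $\tau\le e_{ij}$ is a final segment of the list.

Use the same types, schedule and randomization in all markets. Let $\Omega_n$ be the event that, for all $i,j$ and $k\le2n$, the number of type-$(i,j)$ visitors among the first $k$ shown version $i$ is within $n/(4K^2)$ of $k/K$. By Kolmogorov's inequality, $\mathbb P(\Omega_n)\to1$.

We first prove (ii). Work on $A_n(s)\cap\Omega_n$ in the market $(\mu_0,\mu_1)$. The number of type-$(i,j)$ visitors up to time $\lfloor n\tau\rfloor$ is within $3n/(4K^2)$ of $ns_i(\tau)/K$. For large $n$, this has two consequences:

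- All of $G_i(\tau)$ is sold out at time $\lfloor n\tau\rfloor$.
- The own list of type $(i,j)$ is not sold out at time $\lfloor ne_{ij}\rfloor$.

So a persistent visitor never finds her own list sold out. Any other visitor who does so also finds $G_{1-i}(e_{ij})$ sold out. By induction over the visitors, extending the lists changes no purchase. Hence $M_0$ and $M_1$ give the same output on $A_n(s)\cap\Omega_n$, which proves (ii).

For (i), the own lists of version $i$ hold $\gamma\sum_jl_{ij}\le n(x_i(2h)+3/K)$ units, by (4.4). This is the first bound.

Now serve $n$ visitors under $\mu_i^+$ alone, and work on $\Omega_n$. If no type has its whole list sold out at the end, then all $n$ visitors buy. This suffices, because $u_i\le f_i(0)\le1$.

Otherwise, let $j^*$ be the smallest index whose whole list is sold out, and put $\tau=e_{ij^*}$. This type is not persistent, so $f_i(\tau)\le(j^*-1)/K$. We count three disjoint groups of sales.

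1. Every visitor with $j<j^*$ buys. None of them buys from $G_{1-i}(\tau)$, for then her whole list would be sold out at the end. Each such type contributes at least $n/K-n/(4K^2)$ sales.
2. Each type with $j\ge j^*$ has its own list to itself. Since $s_i(e_{ij})\le1$, it buys at least $ns_i(e_{ij})/K-n/(4K^2)$ units from that list.
3. All units in $G_{1-i}(\tau)$ are sold. By (4.4), there are at least $nx_{1-i}(\tau)-2n/K-K^2$ of them.

The first two groups together number at least
$$\frac nK\Big(\sum_js_i(\tau\wedge e_{ij})+(j^*-1)(1-s_i(\tau))\Big)-\frac n{4K}\ \ge\ n\big(x_i(\tau)+(1-s_i(\tau))f_i(\tau)\big)-\frac n{4K}.$$
By (4.3), the total is at least $nu_i-9n/(4K)-K^2$. Taking expectations gives the second bound. ∎

### 4.3. An inequality for arbitrary schedules

To apply Proposition 4.3, we shall choose rates that keep (4.3) tight. The next lemma shows that against such rates no schedule does better than running the versions consecutively.

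**Lemma 4.4.** *Let $s,t$ be nondecreasing Lipschitz functions on $[0,2h]$, starting at $0$ and ending at $a,b<1$, respectively. For $u,v>0$, let $x,y$ start at $0$ and solve*
$$dx=f\,ds,\qquad dy=g\,dt,\qquad f=\frac{u-x-y}{1-s},\qquad g=\frac{v-x-y}{1-t}.$$
*Let $r\ge0$.*

*(i) If $x(2h)=rv$ and $y(2h)=ru$, then $r^2\le ab(1-r)$.*

*(ii) If $x(2h)=v$ and $y(2h)=ru$, then $r\le ab/(1+ab)$.*

*Proof.* At each time, $x,y,f,g$ are linear forms in $(u,v)$. Write $[\cdot,\cdot]$ for the determinant of two such forms, normalized by $[u,v]=1$. Differentiation gives
$$df=-\frac{g\,dt}{1-s},\qquad dg=-\frac{f\,ds}{1-t}.$$
Hence $[f,g]=1$ at all times.

Put $P=[f,x]$, $P'=[f,y]$, $Q=[y,g]$ and $Q'=[x,g]$. These start at $0$ and satisfy
$$dP=\frac{Q'dt}{1-s},\qquad dP'=dt+\frac{Q\,dt}{1-s},\qquad dQ=\frac{P'ds}{1-t},\qquad dQ'=ds+\frac{P\,ds}{1-t}.$$
A linear system with nonnegative coefficients and forcing preserves nonnegativity. So $P,Q\ge0$, $P'\ge t$ and $Q'\ge s$.

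We claim that
$$(1-t)Q\le tQ',\qquad(1-s)P\le sP'.\tag{4.5}$$
Fix a time, and let $t_0$ be the value of $t$ there. Put $X=t_0Q'-(1-t_0)Q$ and $Y=t_0P-(1-t_0)(P'-t)$. Then
$$dX=\frac{(Y+t_0-t)\,ds}{1-t},\qquad dY=\frac{X\,dt}{1-s}.$$
Thus $X\ge0$ up to the fixed time. This is the first inequality in (4.5), and the second is symmetric.

At time $2h$, put $\Delta=[x,y]$, $B_1=[x,u]$ and $B_2=[v,y]$. Since $u=x+y+(1-s)f$ and $v=x+y+(1-t)g$, we have
$$\Delta=\int P'ds+\int Q'dt,\qquad B_1=\int(P+P')\,ds,\qquad B_2=\int(Q+Q')\,dt.$$

(i) Let $\Gamma_1=B_1-\int t\,ds\ge0$ and $\Gamma_2=B_2-\int s\,dt\ge0$. Since $\int t\,ds+\int s\,dt=ab$, we have $\Gamma_1+\Gamma_2=B_1+B_2-ab$. With $\omega=(a-s)/(1-s)$, Fubini's theorem gives
$$\Gamma_2=\int(P+P')\frac{b-t}{1-t}\,ds,\qquad\Delta-ab=\int\omega Q\,dt+\int P\,\frac{b-t}{1-t}\,ds.$$
As $\omega$ is nonincreasing, another application gives
$$\int\omega Q\,dt\le\int\omega(b-t)\,dQ=\int\omega P'\,\frac{b-t}{1-t}\,ds.$$
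By (4.5),
$$a(P+P')-(P+\omega P')=(1-a)\Big(\frac{sP'}{1-s}-P\Big)\ge0.$$
Therefore $\Delta-ab\le a\Gamma_2$. By symmetry, also $\Delta-ab\le b\Gamma_1$. It follows that
$$\Delta-ab\le\sqrt{ab\,\Gamma_1\Gamma_2}\le\tfrac12\sqrt{ab}\,(B_1+B_2-ab).\tag{4.6}$$

The forms $x-rv$ and $y-ru$ have a common nontrivial zero, so their determinant vanishes. This means $r^2=\Delta-r(B_1+B_2)$. If $r\ge\frac12\sqrt{ab}$, then (4.6) gives $r^2\le ab(1-r)$. Otherwise $r<1/2$ and $r^2<ab/4\le ab(1-r)$.

(ii) Now $[x-v,y-ru]=0$, that is, $r(1+B_1)=E$ with
$$E=\Delta-B_2=\int P'ds-\int Q\,dt=(1-b)Q(2h).$$
In particular, $0\le E\le B_1$, so $r\le E/(1+E)$. Expanding $[u,v]=1$ yields
$$1=(1-s)(P+P')+(1-t)(Q+Q')+(1-s)(1-t).$$
Since $P+P'\ge t$, this implies $(1-t)(Q+Q')\le s$. By (4.5), $Q\le t(Q+Q')$. Hence $E\le ab$, and (ii) follows. ∎

**Corollary 4.5.** *Let $s\in\mathcal S$, $\theta\in(0,1)$ and $\rho=\rho(h)$. For each of the following two conditions there are numbers $u_0,u_1$ and rates $f_0,f_1\le\frac12$ with potentials $\theta u_0,\theta u_1$ that satisfy it.*

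*(i) $u_i\in[\rho/2,1/2]$ and $x_{1-i}(2h)\le\rho u_i$ for $i=0,1$.*

*(ii) $u_0\le u_1=1/2$, $x_1(2h)\le u_0$ and $x_0(2h)\le u_1/R_h$.*

*Proof.* Put $\sigma_i=s_i\wedge\theta$. For $u_0,u_1\in(0,\frac12]$, solve the Lipschitz system
$$dx_i=g_i\,d\sigma_i,\qquad g_i=\frac{(u_i-x_0-x_1)^+}{1-\sigma_i},\qquad x_i(0)=0.$$
The solution depends continuously on $(u_0,u_1)$. Until $x_0+x_1$ reaches $u_i$, we have $dg_i=-dx_{1-i}/(1-\sigma_i)$, and afterwards $g_i=0$. So $g_i$ is nonincreasing, $g_i\le u_i$ and $x_i\le u_i$.

Let $f_i=g_i\mathbf 1_{\{s_i<\theta\}}$. Where $s_i<\theta$, the left side of (4.3) is at least $u_i$. Elsewhere it is at least $u_i-(1-\theta)g_i\ge\theta u_i$. Thus the $f_i$ are rates with potentials $\theta u_i$.

Stop each $\sigma_i$ when $x_0+x_1$ reaches $u_i$. Then $(x,y)=(x_1,x_0)$ solves the system of Lemma 4.4 for the stopped functions, with $(u,v)=(u_1,u_0)$. Their terminal values satisfy $a+b\le2h$, so $ab\le h^2$. For the rest of the proof, $x_i$ stands for $x_i(2h)$.

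(i) Move $(u_0,u_1)$ along the two segments from $(\rho/2,1/2)$ via $(1/2,1/2)$ to $(1/2,\rho/2)$. At the first endpoint $x_0\le\rho u_1$, and at the last $x_1\le\rho u_0$. If neither endpoint satisfies (i), then $x_1/u_0-x_0/u_1$ changes sign. At a zero, Lemma 4.4(i) shows that the common ratio is at most $\rho$.

(ii) Fix $u_1=1/2$ and start at $u_0=u_1/R_h$, where $x_0\le u_1/R_h$. If $x_1\le u_0$ there, we are done. Otherwise, since $x_1\le u_0$ at $u_0=1/2$, some intermediate value has $x_1=u_0$. Lemma 4.4(ii) applies to it. ∎

### 4.4. The negative results

*Sharpness in Theorem 3.1(a).* Take a small $\kappa>0$. Give good 1 the stock $\lfloor\kappa n\rfloor$ and good 2 the stock $2n$. Under version 1, the list is always $(1)$. Under version 0, it is $(1)$ with probability $\kappa$, is $(2)$ with probability $\kappa(1-2\kappa)/h$, and is empty otherwise.

Good 1 sells out during the test. By the law of large numbers,
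$$\frac{L^{(1)}}n\to\frac\kappa{1+\kappa},\qquad\frac{L^{(0)}}n\to\frac{\kappa^2}{1+\kappa}+\kappa(1-2\kappa).$$
The difference of the limits is $2\kappa^3/(1+\kappa)>0$, so $\mathbb P(D=1)\to1$. But $V_1/V_0\to h/(h+1-2\kappa)$. Let $\kappa\downarrow0$. ∎

*Sharpness in Theorem 3.1(b).* Under coin tossing, $\mathbb P(A_n(s))\to1$ for $s_i(\tau)=\tau/2$. The rates $f_i=1-s_i$ give $x_i=s_i-s_i^2/2$, and they satisfy (4.3) with equality for $u_i=1$. In the market $M_i$ of Proposition 4.3,
$$\frac{V_{1-i}}{V_i}\le\frac{h-h^2/2+3/K}{1-3/K}.$$
The two probabilities of a wrong choice sum to at least $1-o(1)$. Since $K$ is arbitrary, the claim follows. ∎

*Sharpness in Theorem 3.1(c), and Theorem 3.2(c) for non-adaptive designs.* The set $\mathcal S$ is compact in the uniform norm, and the scaled counts of any schedule lie within $2/n$ of it. Choose a finite $1/(4K)$-net of $\mathcal S$, with $\nu_K$ elements. For $n\ge8K$, the corresponding events $A_n(s)$ cover the sample space. The stocks in Proposition 4.3 do not depend on $s$. So for any non-adaptive design, some $s$ has $\mathbb P(A_n(s))\ge1/\nu_K$ for infinitely many $n$. We work with this $s$ and these $n$.

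Let $r>\rho(h)$, and use the rates of Corollary 4.5(i). In $M_i$,
$$\frac{V_{1-i}}{V_i}\le\frac{\rho u_i+3/K}{\theta u_i-3/K}<r,$$
provided that $\theta$ is close to $1$ and $K$ is large. Since $u_i\ge\rho/2$, this choice depends only on $r$ and $h$. By Proposition 4.3(ii), the share $r$ is not guaranteed.

Let $R<R_h$. Take the rates of Corollary 4.5(ii), and add $\eta\mathbf 1_{\{s_0<1\}}$ to $f_0$, where $\eta=1-\theta+6/K\le1/2$. This raises the potential of version 0 by $\eta$, preserves that of version 1, and raises $x_0(2h)$ by at most $\eta$. In $M_0$ we obtain $V_0\ge n(u_0+3/K)\ge V_1$. In $M_1$,
$$\frac{V_1}{V_0}\ge\frac{\theta/2-3/K}{1/(2R_h)+\eta+3/K}>R$$
for suitable $\theta,K$ depending only on $R$ and $h$. A level-$\alpha$ test thus fails to reject in $M_1$ with probability at least $1/\nu_K-\alpha-o(1)$. Take $\alpha_0=1/\nu_K$. ∎

*Sharpness in Theorem 3.1(d), and Theorem 3.2(c) for all procedures.* Take goods $(i,l)$ with $i\in\{0,1\}$ and $1\le l\le K$, each with stock $\gamma=\lfloor n/(2K)\rfloor$. For parameters in $\{0,\dots,K\}$, let $M(l_0,l_1;g_0,g_1)$ be the market in which every visitor shown version $i$ has the list
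$$(i,1),\dots,(i,l_i),\ (1-i,1),\dots,(1-i,g_i).$$
Then $V_i=(l_i+g_i)\gamma$.

Run a deterministic procedure on $M(K,K;0,0)$. If necessary, append visitors after its decision until one version has sold out all of its $K$ goods. Suppose that version 1 does so first, and that version 0 has then sold out $g<K$ goods.

Fix $l$ with $g<l\le K$. All markets $M(l,K;g_0,g_1)$ with $g_1\le g$ give the same observations. Indeed, up to that moment they agree with $M(K,K;0,0)$, and afterwards the added second parts of the lists are sold out. The symmetric statement holds if version 0 finishes first.

For the selection problem we may assume, by symmetry, that version 1 finishes first. Let $\rho=(\sqrt5-1)/2$ and $l=\max(g+1,\lceil\rho K\rceil)$. In $M(l,K;K,0)$ and $M(l,K;0,g)$, respectively,
$$\frac{V_1}{V_0}=\frac K{K+l}\le\frac1{1+\rho}=\rho,\qquad\frac{V_0}{V_1}=\frac l{K+g}\le\rho+\frac1K.$$
The procedure chooses wrongly in one of the two.

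For the testing problem there are two cases.

- If version 1 finishes first, compare $M(g+1,K;K,0)$, which satisfies $H_0$, with $M(g+1,K;0,g)$, where $V_1/V_0\ge2-1/K$.
- If version 0 finishes first, compare $M(K,K;0,0)$, which satisfies $H_0$, with $M(K,K;0,K)$, where $V_1=2V_0$.

Again the procedure errs in one of the two markets.

Finally, condition on the randomization of a general procedure. The family has $(K+1)^4$ members, so for each $n\ge2K$ an error of the stated kind has probability at least $(K+1)^{-4}$ in one of them. Take $K$ large and $\alpha_0=(K+1)^{-4}$. ∎

*Proof of Theorem 3.2(a).* Under version 1, let the list always be $(1)$. Under version 0, let it be $(2)$ with probability $1/(2R)$ and empty otherwise. Then $V_1=c_n\ge RV_0$.

Replacing the list $(2)$ by $(2,1)$ gives a second market. Because $n/(2R)\ge2c_n$, it has $V_0\sim(1+1/R)c_n$, and so satisfies $H_0$ for large $n$.

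Consider the first $3c_n$ visitors, extending the coin tosses if necessary. With probability tending to one, at least $c_n$ of them see version 1, and fewer than $\lfloor c_n/R\rfloor$ carry a nonempty version-0 list. On this event good 2 can sell out only after good 1, so the two markets give the same observations. ∎

### 4.5. Proof of Theorem 3.4

(a) In the market $(k_1,k_0)$, version 1 has the first $k_1$ entries of $(1,2,3)$ as its list, and version 0 has the first $k_0$ entries of $(3,2,1)$. Then $V_i$ is proportional to $k_i$. Give weight $1/5$ to each of $(2,1),(1,2)$ and weight $3/10$ to each of $(3,2),(2,3)$. A wrong choice in any one market costs a weighted share of exactly $1/10$. It therefore suffices to show that every deterministic procedure errs in one of the four.

The four markets agree until good 1 or good 3 sells out. By symmetry, suppose that good 1 is first. Then $(2,1)$, $(3,2)$ and $(2,3)$ agree until a second good sells out. If this is good 2, then $(2,1)$ and $(2,3)$ agree forever. If it is good 3, or if the procedure stops before a second good sells out, then $(3,2)$ and $(2,3)$ agree throughout. In both pairs the better versions differ.

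(b) We use a randomized threshold, an idea from Cover's guessing game [3]. Choose the first version by a fair coin and show it to $n$ visitors. Then show the other version to $n$ visitors. If the first version made a fraction $y$ of all sales, select it with probability $q(y)$, and select the other one otherwise. Here
$$q(y)=0\quad\text{for }y<\tfrac12,\qquad q(y)=\min\big(1,\tfrac{9y-3}5\big)\quad\text{for }y\ge\tfrac12.$$
If nothing is sold, choose arbitrarily.

Let $C_i$ be the total stock of the goods that occur on lists in the support of $\mu_i$. Let $C$ be the total stock of the union of these two sets of goods. With probability tending to one, every list in the support occurs more often in its phase than there are units in stock. All goods on these lists then sell out. Hence $V_i=(1-o(1))C_i$, and with probability tending to one, $y=C_i/C$ when version $i$ goes first.

Let $a\ge b$ be the two values $C_i/C$, so that $a\le1\le a+b$. Up to $o(1)$, the expected lost share is $\Lambda/2$, where
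$$\Lambda=(1-b/a)\big(1-q(a)+q(b)\big).$$
We check that $\Lambda\le1/5$ in three cases.

- If $b<1/2$, then $\Lambda\le(2a-1)(8-9a)^+/(5a)$. Use $a-(2a-1)(8-9a)=2(3a-2)^2$.
- If $b\ge1/2$ and $a\ge8/9$, then $\Lambda\le(1-b)(9b-3)/5=(1-(3b-2)^2)/5$.
- Otherwise $\Lambda=\delta(5-9\delta)/(5a)$ with $\delta=a-b$, and $\delta(5-9\delta)\le\delta+4/9\le a$. ∎

## 5. Conclusions

For unit purchases along i.i.d. preference lists, we have determined what an experiment on shared inventory can guarantee in the worst case. The usual winner keeps a fixed share of the better version's sales, and the timing of sales can be used to improve that share. Among non-adaptive designs, running the versions consecutively is optimal, both for selection and for valid testing. This optimality relies on (A3) and offers no protection against time trends.

The constants are worst-case factors, and they do not describe markets in which a common abundant good dominates both versions' sales. They show that a test which is to detect small improvements in every market of a class needs more structure than substitution alone, or the ability to reserve stock.

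Two questions remain open. For adaptive designs with fewer than $2n$ visitors, we only know that the optimal share lies between $\rho(h)$ and $(\sqrt5-1)/2$. We have also not determined the optimal expected share when the stock is comparable to the traffic.
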